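# Exactly Calibrated Conformal Predictive Systems Under Estimated Distributional Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

When the permutation weights of a non-exchangeable sample are known, a generalized conformal predictive system contains a calibrated predictive CDF with probability one. For estimated weights, the existing guarantee needs a joint confidence box, fails with probability up to $\alpha$, and widens the band in proportion to the estimation error. We show that a second-order widening suffices. If the log-weights are estimated from $m$ auxiliary observations with bias at most $b$, and each observation has influence at most $c$, a box of radius $b+c+3mc^2$ restores the probability-one guarantee. This holds for every joint law and for probabilistic, isotonic and auto-calibration. For arbitrary estimators, a random convex combination of two independent fits gives a radius of order bias plus squared error. We prove a matching lower bound for isotonic and auto-calibration. Under logistic covariate shift, the cost of estimating the weights falls from $m^{-1/2}$ to $m^{-1}$.

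## 1 Introduction

A predictive distribution can guide decisions only if its probabilities agree with the outcomes that follow. Conformal predictive systems (CPS) provide such agreement in finite samples by issuing a band of CDFs that contains a calibrated one [2]. Generalized CPS (GCPS) build the band from any in-sample calibrated regression procedure, which extends the guarantee to isotonic and auto-calibration [3]. The thinner the band, the more the guarantee says.

Jonkers and Ziegel [1] removed the exchangeability assumption from this theory. Given the unordered sample, the test point is a weighted draw from its atoms [4]. Their main theorem shows that a GCPS built with these *permutation weights* contains a calibrated CDF $F^\star$ almost surely, whatever the joint law.

The weights are seldom known. The second theorem of [1] therefore takes envelopes over a joint confidence box for them, and the resulting band contains $F^\star$ with probability $1-\alpha$. This is costly. With bounded known weights, a score-based band on $n$ calibration points has thickness of order $1/n$. With weights estimated from $m$ observations, the box adds order $m^{-1/2}$, even in a parametric model. The standard coverage bound for weighted conformal prediction is also linear in the estimation error [5].

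We avoid this cost by aiming at a different calibrated forecast. The weights need not be the true ones. It is enough that they are a calibrated forecast of *which atom is the test point*. We show that, up to the bias of the estimator, such weights arise from altering a few auxiliary observations. For a stable estimator, the number of alterations is bounded with probability one.

**Contributions.** (i) We extend the main theorem of [1] from known to estimated weights, keeping arbitrary joint laws, all three calibration notions and almost sure containment (Theorem 1). Both theorems of [1] are special cases. (ii) We obtain a second-order radius without stability (Theorem 2). (iii) We show that thickness $1/n+b+mc^2$ is minimax optimal in a label-shift model, where every band that covers $F^\star$ needs thickness of order $b+c\sqrt m$ (Theorem 3). (iv) We give finite-sample boxes for logistic and nonparametric domain classifiers (Corollaries 1 and 2).

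## 2 Problem setup

**Data and weights.** Let $Z_i=(X_i,Y_i)\in\mathcal X\times\mathbb R$, $i=1,\dots,n+1$, have an arbitrary joint law, with $Y_{n+1}$ unobserved. All spaces are standard Borel. We take the $Z_i$ to be distinct, which can be arranged by appending an independent uniform coordinate to each covariate.

Write $E=\{Z_1,\dots,Z_{n+1}\}$, let $C$ be any observed side information, and put $\mathcal G=\sigma(E,C)$. The permutation weights are
$$w^\star(z)=\mathbb P(Z_{n+1}=z\mid\mathcal G),\qquad z\in E.$$
Functions on $E$ are identified with vectors through a fixed Borel order. For nonzero $w:E\to[0,\infty)$, let $P_w=\sum_z w(z)\delta_z/\sum_z w(z)$.

**Definition 1 (Calibration [3, 6]).** A random CDF $F$ is, for the outcome $Y$,

1. *probabilistically calibrated* if $\mathbb P(F(Y)\le u)\le u\le \mathbb P(F(Y-)<u)$ for all $u\in(0,1)$;
2. *isotonically calibrated* if, for all $y$, the quantity $\mathbb E[(F(y)-\mathbb 1\{Y\le y\})\mathbb 1_A]$ is zero for $A\in\sigma(F(y))$ and nonpositive for $A=\{F\in\mathcal U\}$, where $\mathcal U$ is any measurable upper set in the stochastic order;
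3. *auto-calibrated* if that quantity is zero for all $y$ and all $A\in\sigma(F)$.

A *procedure* $G$ measurably assigns a CDF $G[P,x]$ to each finitely supported law $P$ and covariate $x$. It may depend on $C$. It is *in-sample calibrated*, in one of these senses, if $G[P,X]$ is calibrated for $Y$ whenever $(X,Y)\sim P$.

The standard examples are, respectively, conformity-measure CPS (CMCPS), conformal isotonic distributional regression (CIDR) and conformal binning (CBIN) [1, 3]. The forecast used in [1] is $F^\star=G[P_{w^\star},X_{n+1}]$.

**Bands from boxes.** Suppose that a rule assigns to the complete data a set $\mathcal W$ of nonzero weight vectors. Let $\mathcal W(y')$ be the result when a candidate response $y'$ replaces $Y_{n+1}$ throughout. The band $\Pi$ consists of the CDFs between
$$\Pi_\ell(y)=\inf_{y'}\inf_{w\in\mathcal W(y')}G[P_w,X_{n+1}](y),\qquad \Pi_u(y)=\sup_{y'}\sup_{w\in\mathcal W(y')}G[P_w,X_{n+1}](y),\tag{1}$$
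where $y'$ ranges over the possible responses. The band depends only on observed data. Its thickness is $\Delta(y)=\Pi_u(y)-\Pi_\ell(y)$. The *box of radius $\rho$* around $\hat w$ is $\{w:e^{-\rho(z)}\hat w(z)\le w(z)\le e^{\rho(z)}\hat w(z)\text{ for all }z\}$. Radius zero gives the *plug-in band*.

**Estimated weights.** We observe auxiliary data $D=(D_1,\dots,D_m)$ such that $D_1,\dots,D_m,Z_{n+1}$ are independent given $\mathcal G$. An estimator $\hat w(z,d)\ge0$ is a measurable function of $(E,C,z,d)$, evaluated at $d=D$. Its *influences* are finite $\mathcal G$-measurable numbers $c_j(z)\ge0$ such that
$$\hat w(z,d)\le e^{c_j(z)}\,\hat w(z,d')\quad\text{whenever } d,d' \text{ differ only in coordinate } j.\tag{2}$$

Let $\bar w(z)=\mathbb E[\hat w(z,D)\mid\mathcal G]$. Given possibly data-dependent bounds $0\le L(z)\le U(z)<\infty$, define the event
$$B=\{\exists\lambda>0:\ L(z)\bar w(z)\le\lambda w^\star(z)\le U(z)\bar w(z)\ \text{ for all }z\in E\}.$$
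This event constrains the mean of the estimator and not its realized error. We say that the *bias is at most $b$* if $B$ holds almost surely with $L=e^{-b}$ and $U=e^{b}$.

## 3 Generalized conformal predictive systems under estimated shifts

Put
$$k=\Big\lfloor 1+3\sum_{j=1}^m c_j(Z_{n+1})\Big\rfloor .$$
Let $\mathcal N$ be the set of auxiliary samples that differ from $D$ in at most $k$ coordinates, all of them with $c_j(Z_{n+1})>0$. Choose $s(z)\ge 0$ so that $\hat w(z,d)$ is within a factor $e^{s(z)}$ of $\hat w(z,D)$ for every $d\in\mathcal N$. By (2), $s(z)=k\max_jc_j(z)$ always works. We use the box
$$\mathcal W=\big\{w\neq0:\ L(z)e^{-s(z)}\hat w(z,D)\le w(z)\le U(z)e^{s(z)}\hat w(z,D)\ \text{ for all }z\in E\big\}.\tag{3}$$

**Theorem 1 (GCPS under estimated distributional shifts).** *Let $Z_{1:n+1}$ have an arbitrary joint law, let the estimator satisfy (2), and define $\Pi$ by (1) and (3). On an extension of the probability space there are random weights $W$, not depending on $G$, such that $F^\circ=G[P_W,X_{n+1}]$ lies in $\Pi$ on the event $B$. Moreover:*

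*(i) If $G$ is in-sample probabilistically calibrated, then $F^\circ$ is probabilistically calibrated for $Y_{n+1}$.*

*(ii) If $G$ is in-sample isotonically calibrated, then $F^\circ$ is isotonically calibrated for $Y_{n+1}$.*

*(iii) If $G$ is in-sample auto-calibrated, then $F^\circ$ is auto-calibrated for $Y_{n+1}$.*

*In particular, if the bias is at most $b$ and all influences are at most $c$, the band from the box around $\hat w(\cdot,D)$ of radius*
$$\rho=b+c+3mc^2\tag{4}$$
*contains $F^\circ$ almost surely.*

**Remark 1 (Comparison with known weights and confidence boxes).** For $m=0$ the construction gives $W=w^\star$. Taking $\hat w=w^\star$ and $L=U=1$ recovers [1, Theorem 1]. Taking $\hat w\equiv1$ and letting $L,U$ be the endpoints of a confidence box recovers both parts of [1, Theorem 2].

For $m>0$, the bounded differences inequality [7] gives a confidence radius whose stochastic part is $c\sqrt{m\log(2/\alpha)/2}$ for a single atom. The term $3mc^2$ in (4) has the order of its square, and involves neither $\alpha$ nor a union bound. When $b$ and $c$ are of order $1/m$, so is $\rho$. The box then typically does not contain $w^\star$.

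**Remark 2 (Intervals and Venn–Abers predictors).** In case (i) with $\mathbb P(B)=1$, the set $\{y:\Pi_u(y)>u,\ \Pi_\ell(y-)<1-u\}$ covers $Y_{n+1}$ with probability at least $1-2u$, by Definition 1. In case (ii) with binary outcomes and CIDR, we obtain a Venn–Abers interval [8] that almost surely contains a perfectly calibrated probability under an estimated shift.

### 3.1 Computability and thickness

When the box does not depend on $y'$, the closed forms for CMCPS and CBIN and the two isotonic fits per threshold for CIDR in [1, Section 4.1] evaluate our band. Only the endpoints of the box change.

**Proposition 1 (Radius and thickness).** *Let $G$ be CMCPS, CBIN or CIDR with a score, partition or order that does not depend on the weights, and let $\hat w>0$. For a box of constant radius $\rho$, each envelope is within $\rho/2$ of the corresponding plug-in envelope. Hence the thickness exceeds the plug-in thickness by at most $\rho$.*

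## 4 Weight-robust predictive systems without stability

Many estimators have no useful influence bound. For these, randomization can replace stability.

Let $\hat w_1,\hat w_2$ be nonnegative estimates that, given $\mathcal G$, are i.i.d. and independent of $Z_{n+1}$. For example, run any algorithm on the two halves of an independent i.i.d. auxiliary sample. Draw an independent uniform $T\in[0,1]$ and put
$$\hat w=(1-T)\hat w_1+T\hat w_2 .$$
Assume $w^\star>0$. For a $\mathcal G$-measurable scale $\lambda>0$, which need not be known, let $e(z)=\hat w_1(z)/(\lambda w^\star(z))-1$ be the relative error. Write $[e]$ for $e$ clipped coordinatewise to $[-1/4,1/4]$.

**Theorem 2 (Second-order boxes for arbitrary estimators).** *Let $b(z)\le\varepsilon(z)\le1/4$ be known functions of $(E,C,z)$ such that*
$$\big|\mathbb E\big([e](z)\mid\mathcal G\big)\big|\le b(z),\qquad \mathbb P\big(|e(z)|\le\varepsilon(z)\text{ for all }z\in E\big)\ge1-\alpha .$$
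*Define $\Pi$ by (1), with $\mathcal W$ the set of nonzero $w\ge0$ satisfying*
$$|w(z)-\hat w(z)|\le\tfrac43\big(b(z)+8\,\varepsilon(Z_{n+1})\,\varepsilon(z)\big)\,\hat w(z)\quad\text{for all }z\in E.$$
*Then there is a CDF $F^\circ$ satisfying (i)–(iii) of Theorem 1 with $\mathbb P(F^\circ\in\Pi)\ge1-5\alpha/2$. The case $\alpha=0$ is allowed.*

A confidence box of radius $\varepsilon$ can thus be replaced by a box of radius $O(b+\varepsilon^2)$. If the maximal error is sub-Gaussian at scale $m^{-1/2}$ and $b=O(1/m)$, the choice $\alpha=1/m$ gives radius $O(\log m/m)$.

## 5 Quantifying the unavoidable thickness

We now show that (4) cannot be improved in order, and that confidence boxes cannot attain it.

**A label-shift model.** Fix $n\ge15$, $m\ge1$, $0\le b\le1$ and $1/m\le c\le m^{-1/2}$, and put $\tau=\tanh(c/2)$. The unknown parameters are $|\gamma|\le1$, $|a|\le b$ and $0\le q\le1/(2\sqrt m)$. The following variables are all independent:

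- the covariates $X_1,\dots,X_{n+1}$, uniform on $[0,1]$;
- the responses $Y_1,\dots,Y_n\in\{0,1\}$, with log-odds $\gamma$;
- the auxiliary observations $D_1,\dots,D_m\in\{-1,1\}$, with mean $q$;
- the response $Y_{n+1}\in\{0,1\}$, with log-odds $\gamma+\ell$, where $\ell=a+m\log(1+\tau q)$.

Here $w^\star(x,y)\propto e^{\ell y}$. The estimator $\hat w((x,y),d)=\prod_j(1+\tau d_j)^y$ has influences at most $c$ and bias at most $b$. Let $G$ be the weighted empirical CDF of the responses, which is in-sample calibrated in all three senses.

**Theorem 3 (Optimal thickness).** *There is a universal constant $K$ such that the following hold, with suprema taken over the model.*

*(a) The band of radius (4) satisfies $\sup\mathbb E\sup_y\Delta(y)\le K(1/n+b+mc^2)$.*

*(b) Consider any band, possibly randomized, computed from the observed data. Suppose that under every law in the model it contains some isotonically calibrated or auto-calibrated CDF with probability at least $1-\alpha$. Then*
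$$\alpha+\sup\mathbb E\Delta(0)\ge(1/n+b+mc^2)/K.$$

*(c) If a band contains $F^\star$ with probability at least $0.9$ under every law in the model, then*
$$\sup\mathbb E\Delta(0)\ge(b+c\sqrt m)/K.$$

Part (b) is not restricted to conformal constructions. Part (c) applies to every band obtained from [1, Theorem 2] with $\alpha\le0.1$, however the confidence box is chosen. For $b=0$, $c=1/m$ and $n=m$, such bands have thickness of order at least $m^{-1/2}$, while ours has the optimal order $m^{-1}$.

## 6 Use case: covariate shift with a domain classifier

Let $(\tilde X_j,S_j)$, $j\le m$, be i.i.d. covariates with domain labels $S_j\in\{0,1\}$, and let $\pi(x)=\mathbb P(S=1\mid\tilde X=x)$. Independently of these and of each other, $Z_1,\dots,Z_n$ have covariate law $\mathcal L(\tilde X\mid S=0)$ and $Z_{n+1}$ has covariate law $\mathcal L(\tilde X\mid S=1)$. The conditional law of the response is common to all points and otherwise arbitrary. Then $w^\star(x,y)\propto r(x):=\pi(x)/(1-\pi(x))$ [4].

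We include the $\tilde X_j$ in $C$ and take $D_j=S_j$. Stability is therefore needed only with respect to the domain labels.

**Logistic regression.** Suppose $r(x)=\exp(\theta_\star^\top\phi(x))$ for a finite-dimensional feature map with $\|\phi\|\le1$, and $\|\theta_\star\|\le\Lambda$. Let $\hat\theta$ maximize the likelihood over $\|\theta\|\le\Lambda+1$. Define the observable quantities
$$\hat w(x)=e^{\hat\theta^\top\phi(x)},\qquad \kappa=\operatorname{expit}'(\Lambda+1)\ \lambda_{\min}\Big(\frac1m\sum_j\phi(\tilde X_j)\phi(\tilde X_j)^\top\Big).$$

**Corollary 1.** *The band from the box of radius $1/(\kappa^3m)$ almost surely contains a CDF satisfying (i)–(iii) of Theorem 1. (If $\kappa=0$, use $\hat w\equiv1$ and radius $\Lambda$.) For CMCPS with a fixed score,*
$$\sup_y\Delta(y)\le\frac{e^{2\Lambda+2}}{n+1}+\frac1{\kappa^3m}.$$

If $\mathbb E\phi(\tilde X)\phi(\tilde X)^\top$ is nonsingular, $\kappa$ converges to a positive constant. For $m\ge n$ the thickness then has the same order $1/n$ as with known weights. Covering $F^\star$ costs order $m^{-1/2}$ already for a one-dimensional logistic model (Appendix B.5).

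**Histogram classifier.** Let $\mathcal X=[0,1]^p$ and $1/\Gamma\le r\le\Gamma$. Suppose $|\log r(x)-\log r(x')|\le\Gamma\|x-x'\|_\infty^\beta$ with $0<\beta\le1$. Partition $\mathcal X$ into cubes of side $h$. A cube $Q$ holds $m_Q$ auxiliary points, of which $N_Q$ have label one. On $Q$, let $\hat w$ be $N_Q/(m_Q-N_Q+1)$ clipped to $[1/(2\Gamma),2\Gamma]$.

**Corollary 2.** *There is a constant $A=A(\Gamma)$ such that the band from the box of radius*
$$\rho(x)=\Gamma h^\beta+Ae^{-m_Q/A}+A\,\mathbb 1\{X_{n+1}\in Q\},\qquad x\in Q,$$
*almost surely contains a CDF satisfying (i)–(iii) of Theorem 1. If $\tilde X$ has a density between $1/\Gamma$ and $\Gamma$, then for CMCPS with a fixed score and a suitable $h\asymp(\log m/m)^{1/p}$,*
$$\mathbb E\sup_y\Delta(y)=O\big(1/n+(\log m/m)^{\beta/p}\big).$$

For comparison, the optimal pointwise rate for estimating a $\beta$-Hölder regression function is $m^{-\beta/(2\beta+p)}$ [9].

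## 7 Conclusion

Exact finite-sample calibration under distributional shift requires neither the true permutation weights nor a confidence region for them. A box whose radius is the bias plus a variance-type term suffices. For isotonic and auto-calibration, this order is minimax optimal.

**Limitations.** Calibration is marginal over the auxiliary data and is not claimed conditionally on them. The band is computable, but $F^\circ$, like $F^\star$, is not. We need auxiliary data that are conditionally independent of the test identity. We also need a bias bound, and Theorem 3 shows that its contribution cannot be removed. The constants in Section 6 are conservative. We claim no optimality for probabilistic calibration alone or for Corollary 2.

## Appendix overview

Appendix A discusses earlier work and the origin of our tools. Appendix B proves two lemmas, the three theorems and Proposition 1. Appendix C proves the corollaries.

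## A Related work

Sets that contain a calibrated prediction go back to Venn and Venn–Abers predictors [8]. Under exchangeability, they have been extended to predictive distributions [3], general losses [10] and unbounded means [11]. Weighted CPS for known covariate shift appear in [12]. The closest work is [1], whose framework and envelope algorithms we use.

Most work on unknown weights concerns the coverage of prediction sets. It includes total variation bounds [5, 13], weight boxes [14], doubly robust asymptotics [15], regularization with a stability analysis [16], clipping [17] and limit theory for training-conditional coverage [18]. Finite-sample coverage over a linear class of shifts is obtained in [19]. These results do not give exact isotonic or auto-calibration of a predictive distribution.

Lemma 1 is the argument of [1, 3] applied to a larger $\sigma$-field, in the spirit of [20]. Tilting auxiliary variables by an unbiased estimate is the device behind pseudo-marginal Monte Carlo [21]. Our addition is to couple the tilted variables closely to the observed ones.

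Lemma 2 uses a Doob martingale, as in [7], and a sequential coupling, as in Marton's work [22]. Marton's coupling controls the expected Hamming distance, whereas we need a sure bound. Related sure bounds occur for size-bias couplings [23] and for log-Lipschitz perturbations of strongly log-concave laws [24]. Stability from strong convexity is standard [25], and the lower bounds use Le Cam's two-point method.

## B Proofs

### B.1 Calibrated weights and a bounded coupling

**Lemma 1.** *Let $\mathcal H\supseteq\mathcal G$ be a $\sigma$-field and $W$ a nonzero $\mathcal H$-measurable weight vector. Suppose that $Z_{n+1}$ has conditional law $P_W$ given $\mathcal H$. Then $F^\circ=G[P_W,X_{n+1}]$ satisfies (i)–(iii) of Theorem 1.*

*Proof.* Each notion in Definition 1 is a family of conditions $\mathbb E g(F,Y)\le0$ or $\mathbb E g(F,Y)=0$, with $g$ bounded, measurable and nonrandom. For such $g$,
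$$\mathbb E[g(F^\circ,Y_{n+1})\mid\mathcal H]=\int g(G[P_W,x],y)\,P_W(dx,dy).$$
The right side satisfies the condition by in-sample calibration. Take expectations. ∎

**Lemma 2.** *Let $\mu=\mu_1\otimes\dots\otimes\mu_m$ be a product probability measure and $f>0$ a probability density with respect to $\mu$. Suppose that $f(d)\le e^{c_j}f(d')$ whenever $d,d'$ differ only in coordinate $j$. Then there is a Markov kernel carrying $\mu$ to $f\mu$ that always changes at most $1+3\sum_jc_j$ coordinates, and none with $c_j=0$.*

*Proof.* The function $f$ does not depend on coordinates with $c_j=0$. We leave these unchanged and assume that all $c_j>0$.

**Step A (one change suffices if $\sum_jc_j\le\log2$).** Let $M_j$ be $f$ integrated over coordinates $j+1,\dots,m$, so that $M_0=1$ and $M_m=f$. Integration preserves the ratio bounds, and $M_{j-1}$ is the $\mu_j$-average of $M_j$. Hence
$$e^{-c_j}M_{j-1}\le M_j\le e^{c_j}M_{j-1}.$$
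With $t_j=c_1+\dots+c_j$ and $t_0=0$, this gives $M_{j-1}\le e^{t_{j-1}}$ and
$$M_{j-1}-M_j\le(1-e^{-c_j})e^{t_{j-1}}\le e^{t_j}-e^{t_{j-1}}=:q_j .$$
Thus $h_j=1+(M_j-M_{j-1})/q_j$ is nonnegative. It integrates to one over coordinate $j$, for every value of the other coordinates. Since $\sum_{j=1}^m q_j=e^{t_m}-1\le1$, we may put $q_0=1-\sum_{j=1}^mq_j\ge0$. By telescoping,
$$f=q_0+\sum_{j=1}^mq_jh_j .$$

Given $d\sim\mu$, choose $j\in\{0,\dots,m\}$ independently with probability $q_j$. If $j=0$, keep $d$. Otherwise redraw coordinate $j$ from the density $h_j$ with respect to $\mu_j$, holding the others fixed. Given $j\ge1$ the output has law $h_j\mu$, so overall it has law $f\mu$.

**Step B (blocks).** Scan the coordinates in order. Add each to the current block, unless that block is nonempty and its total influence would then exceed $\log2$. In that case start a new block.

Each block is a singleton or has total at most $\log 2$. Any two consecutive blocks together have total above $\log2$. The number $J$ of blocks therefore satisfies $\lfloor J/2\rfloor\log2\le\sum_jc_j$, so $J\le1+3\sum_jc_j$.

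**Step C (one change per block).** Let $f_i$ be $f$ integrated over blocks $i+1,\dots,J$. Under $f\mu$, block $i$ has conditional density $f_i/f_{i-1}$ given the earlier blocks. As a function of block $i$, this density obeys the same ratio bounds as $f$.

Process the blocks in order. The input in block $i$ is independent of the outputs in the earlier blocks. Given those outputs, apply Step A to the conditional density, or redraw the block from it if the block is a singleton. The final output has law $f\mu$ and differs from the input in at most $J$ coordinates. ∎

### B.2 Proof of Theorem 1

**Relation to Theorem 1 of [1].** That proof conditions on the unordered sample, which produces the weights $w^\star$. We condition in addition on a slightly altered auxiliary sample. The alteration is chosen so that the conditional weights become the estimated ones, up to bias.

**Step A (the altered sample).** By (2), the function $\hat w(z,\cdot)$ is either identically zero, or positive and bounded. Put $R(z,d)=1$ in the first case and $R(z,d)=\hat w(z,d)/\bar w(z)$ in the second.

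Let $\mu$ be the conditional law of $D$ given $\mathcal G$. It is a product measure and is also the conditional law given $(\mathcal G,Z_{n+1})$. On $\{Z_{n+1}=z\}$, apply the kernel of Lemma 2 with $f=R(z,\cdot)$ to $D$, and call the result $D^\circ$. The kernel is built from explicit integrals, so it is measurable in $(E,C,z)$. By Lemma 2, $D^\circ\in\mathcal N$.

**Step B (calibration).** For $z\in E$ and measurable $A$,
$$\mathbb P(Z_{n+1}=z,\ D^\circ\in A\mid\mathcal G)=\int_Aw^\star(z)R(z,\cdot)\,d\mu .$$
The measure $\mu$ does not depend on $z$. By Bayes' formula, the conditional law of $Z_{n+1}$ given $\mathcal H=\sigma(\mathcal G,D^\circ)$ is $P_W$, where
$$W(z)=w^\star(z)R(z,D^\circ).$$
This vector is nonzero because $R>0$. Lemma 1 gives (i)–(iii).

**Step C (containment).** Work on $B$, with its scale $\lambda$. If $\bar w(z)>0$, then
$$L(z)\hat w(z,D^\circ)\le\lambda W(z)\le U(z)\hat w(z,D^\circ).$$
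If $\bar w(z)=0$, then $w^\star(z)=0$ and all three terms vanish. Since $D^\circ\in\mathcal N$, the vector $\lambda W$ lies in the box (3). Taking $y'=Y_{n+1}$ and $w=\lambda W$ in (1) shows that $F^\circ\in\Pi$.

If all influences are at most $c$, we may take $s(z)=(1+3mc)c$, which gives (4). ∎

### B.3 Proof of Proposition 1

Fix $y'$ and $y$. For the three procedures, $G[P_w,X_{n+1}](y)$ is a weighted average of indicators, or a minimum of maxima of such averages. The index sets do not depend on $w$ [1, Section 4.1].

An average whose indicators are all equal does not depend on $w$. For any other, multiplying the weights by factors in $[e^{-\rho},e^\rho]$ changes its log-odds by at most $2\rho$. Since $\operatorname{expit}$ is $1/4$-Lipschitz, the average changes by at most $\rho/2$. Minima, maxima and the optimization over $y'$ preserve this bound. ∎

### B.4 Proof of Theorem 2

Condition on $\mathcal G$. Let $e,e'$ be the error vectors of $\hat w_1,\hat w_2$, with common conditional law $H$. Put $\eta=[e]-\mathbb E([e]\mid\mathcal G)$. The same map applied to $e'$, and to the vector $e^\circ$ below, defines $\eta'$ and $\eta^\circ$. These vectors have entries in $[-1/2,1/2]$, and $\eta$ has mean zero under $H$.

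**Step A (coupling).** Condition also on $Z_{n+1}=z$. For a generic error vector write $\xi=\eta(z)$. From $(e',T)$ we construct a pair $(e^\circ,T^\circ)$ with law $(1+2t\xi)\,H(de)\,dt$, where $t\in[0,1]$.

The map $\psi_\xi(t)=t-\xi(1-t^2)$ is an increasing bijection from $[0,1]$ onto $[-\xi,1]$, with derivative $1+2t\xi$. It therefore suffices to construct $(e^\circ,v)$ with law
$$H(de)\,\mathbb 1\{-\xi\le v\le1\}\,dv\tag{5}$$
and to put $T^\circ=\psi_{\eta^\circ(z)}^{-1}(v)$.

The law of $(e',T)$ is $H(de)\mathbb 1\{0\le v\le1\}dv$. It exceeds (5) only on $\{0\le v<\xi_-\}$, and (5) exceeds it only on $\{-\xi_+\le v<0\}$. These two excesses have equal mass because $\int\xi\,dH=0$. We distinguish two cases.

- If $T\ge\eta'(z)_-$, set $(e^\circ,v)=(e',T)$. Then $|T^\circ-T|\le|\eta'(z)|$.
- Otherwise draw $(e^\circ,v)$ from the normalized second excess. Then $T\le|\eta'(z)|$ and $T^\circ\le\eta^\circ(z)$.

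The bounds on $T^\circ$ follow from $T^\circ=v+\eta^\circ(z)(1-(T^\circ)^2)$. The probability that the second case occurs with $e^\circ\in A$ is $\int_A\xi_+\,dH\le H(A)/2$.

**Step B (calibration).** Put $V_0=(1-T)\eta+T\eta'$ and $V=(1-T^\circ)\eta+T^\circ\eta^\circ$. Given $\mathcal G$ and $Z_{n+1}=z$, the pair $(e^\circ,T^\circ)$ is independent of $e$. For bounded measurable $g$, it follows that
$$\mathbb E[g(V)\mid\mathcal G,Z_{n+1}=z]=\mathbb E\big[g(V_0)\,(1+2T\eta'(z))\mid\mathcal G\big].$$
The substitution $(e,e',T)\mapsto(e',e,1-T)$ preserves the conditional law and fixes $V_0$. It turns the last factor into $1+2(1-T)\eta(z)$. Averaging the two expressions gives
$$\mathbb E[g(V)\mid\mathcal G,Z_{n+1}=z]=\mathbb E\big[g(V_0)\,(1+V_0(z))\mid\mathcal G\big].$$
By Bayes' formula, $Z_{n+1}$ has conditional law $P_W$ given $\sigma(\mathcal G,V)$, where $W=\lambda w^\star(1+V)>0$. Lemma 1 applies.

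**Step C (containment).** Call an error vector *good* if it is bounded coordinatewise by $\varepsilon$ in absolute value. By Step A, the vectors $e,e',e^\circ$ are all good with unconditional probability at least $1-2\alpha-\alpha/2$.

On this event no clipping occurs. Each of $\eta,\eta',\eta^\circ$ is bounded by $\varepsilon+b\le2\varepsilon$, and their pairwise differences are bounded by $2\varepsilon$. In the first case of Step A, $V-V_0=(T^\circ-T)(\eta'-\eta)$. In the second, $V-V_0=T^\circ(\eta^\circ-\eta)-T(\eta'-\eta)$. In both cases
$$|V-V_0|\le8\,\varepsilon(Z_{n+1})\,\varepsilon\quad\text{coordinatewise}.$$
Finally, $\hat w/(\lambda w^\star)=1+V_0+\mathbb E([e]\mid\mathcal G)$, and this is at least $3/4$. Therefore
$$|W-\hat w|\le\big(b+8\varepsilon(Z_{n+1})\varepsilon\big)\lambda w^\star\le\tfrac43\big(b+8\varepsilon(Z_{n+1})\varepsilon\big)\hat w ,$$
so $W\in\mathcal W$. ∎

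### B.5 Proof of Theorem 3

The universal constant $K$ may change from line to line. Put $q_1=1/(2\sqrt m)$. Since $c\le1$, we have $0.46c\le\tau\le c/2$ and $\tau q_1\le1/4$. Hence
$$c\sqrt m/6\le m\log(1+\tau q_1)\le c\sqrt m/4\le1/4.\tag{6}$$
All test log-odds lie in $[-2,9/4]$, where $\operatorname{expit}'$ is bounded below.

We also use a bound for signs. One sign with mean $u$ has $\chi^2$-divergence $u^2$ from a fair sign. So $N$ independent signs with common mean in $[0,1/(2\sqrt N)]$ have Kullback–Leibler divergence at most $1/4$ from $N$ fair signs. By Pinsker's inequality, the total variation distance is at most $8^{-1/2}<0.354$.

**Part (a).** Let $R=\prod_j(1+\tau D_j)$. The estimated weights equal $1$ or $R$, and those of the calibration points do not depend on $y'\in\{0,1\}$. The normalized test weight is at most $(R+R^{-1})/(n+1)$, so the plug-in thickness is at most twice this. Moreover,
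$$\mathbb ER=(1+\tau q)^m\le e^{1/4},\qquad \mathbb ER^{-1}=\Big(\frac{1-\tau q}{1-\tau^2}\Big)^m\le e^{1/3}.$$
The claim follows from Proposition 1 and $c\le mc^2$.

**Part (b).** Let $\delta=\alpha+\sup\mathbb E\Delta(0)$. Fix a law in the model and a calibrated CDF $F$ as in the hypothesis. Put
$$f=F(0),\qquad I=\mathbb 1\{Y_{n+1}=0\},\qquad \vartheta=\mathbb EI,\qquad M=\Pi_\ell(0).$$
Both calibration notions imply $\mathbb E[I\mid f]=f$. Also $\mathbb E|f-M|\le\delta$, and $M$ is independent of $I$. Consequently,
$$\mathbb E(f-\vartheta)^2=\mathbb E[(f-\vartheta)(I-\vartheta)]=\mathbb E[(f-M)(I-\vartheta)]\le\delta .$$
Under every law in the model we thus have
$$|\mathbb EM-\vartheta|\le\delta,\qquad \mathbb E(M-\vartheta)^2\le4\delta.\tag{7}$$

We compare the null parameter $(\gamma,a,q)=(0,0,0)$ with three alternatives. Under $(0,b,0)$ the law of $M$ is unchanged, while $\vartheta$ moves by at least $b/K$. The first inequality in (7) gives $\delta\ge b/K$.

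Under $(0,0,q_1)$ and $(n^{-1/2},0,0)$, the observed data are within total variation $0.354$ of their null law. For any two laws with targets $\vartheta_0,\vartheta_1$,
$$\mathbb E_0(M-\vartheta_0)^2+\mathbb E_1(M-\vartheta_1)^2\ge\tfrac12(\vartheta_0-\vartheta_1)^2(1-d_{\rm TV}).$$
The targets move by at least $c\sqrt m/K$, by (6), and by at least $n^{-1/2}/K$, respectively. The second inequality in (7) gives $\delta\ge mc^2/K$ and $\delta\ge1/(Kn)$. Averaging the three lower bounds proves (b).

**Part (c).** Compare the null with $(0,b,0)$ or with $(0,0,q_1)$, and let $\ell\in[0,1]$ be the corresponding log-weight. The laws of the complete data, including $Y_{n+1}$, differ in total variation by at most $1/4$ in the first case. In the second they differ by at most $0.354+1/16<0.42$.

Let $N$ count the zeros among $Y_1,\dots,Y_{n+1}$. Under the null and the alternative, $F^\star(0)$ equals
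$$f_0=\frac N{n+1}\qquad\text{and}\qquad f_1=\frac N{N+e^\ell(n+1-N)},$$
respectively. Under the null, the interval $[\Pi_\ell(0),\Pi_u(0)]$ contains $f_0$ with probability at least $0.9$ and $f_1$ with probability at least $0.48$. By Chebyshev's inequality, $f_0\in[1/4,3/4]$ with probability at least $1-4/(n+1)\ge0.75$.

All three events hold with probability at least $0.13$. On their intersection $\Delta(0)\ge|f_0-f_1|\ge\ell/K$, because the log-odds of $f_0$ and $f_1$ differ by $\ell$. The two alternatives and (6) give the claim. ∎

**The logistic analogue of (c).** Let $n\ge15$, $m\ge4$ and $\Lambda\ge1/2$. Let the covariate consist of a bit $X'$ and an independent uniform coordinate, and set $\phi(X)=Y=X'$. Give $(S,X')$ probabilities proportional to $e^{\theta SX'}$, with $\theta\in\{0,q_1\}$.

The calibration responses are then fair bits, and the test response has log-odds $\theta\le1/4$. One auxiliary pair has $\chi^2$-divergence $3(e^\theta-1)^2/(3+e^\theta)^2\le\theta^2$ from its null law. The complete data are again within total variation $0.42$. The proof of (c) with $\ell=q_1$ gives $\sup\mathbb E\Delta(0)\ge m^{-1/2}/K$.

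## C Weight boxes for domain classifiers

### C.1 Proof of Corollary 1

Condition on $\mathcal G$. If $\kappa=0$, the constant estimator has no influence and bias at most $\Lambda$. Assume therefore that $\kappa>0$, and note that $\kappa\le1/4$. Write $\phi_j=\phi(\tilde X_j)$. The loss
$$\mathcal R(\theta)=\frac1m\sum_j\big[\log(1+e^{\theta^\top\phi_j})-S_j\theta^\top\phi_j\big]$$
is $\kappa$-strongly convex on the parameter ball, and its Hessian does not depend on the labels. Adding a linear function with gradient $v$ therefore moves its constrained minimizer by at most $\|v\|/\kappa$.

**Step A (influence).** Changing label $j$ adds a linear function with gradient $\pm\phi_j/m$. So (2) holds with $c=1/(\kappa m)$.

**Step B (bias).** Put $u=\hat\theta-\theta_\star$, $g=\nabla\mathcal R(\theta_\star)$ and $\Sigma=\nabla^2\mathcal R(\theta_\star)\succeq\kappa I$. Then $\mathbb Eg=0$ and $\mathbb E\|g\|^2\le1/(4m)$. Since $\theta_\star$ minimizes $\mathcal R(\theta)-g^\top\theta$, we have $\|u\|\le\|g\|/\kappa$.

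If $\|g\|<\kappa$, then $\hat\theta$ is interior and $\nabla\mathcal R(\hat\theta)=0$. Taylor's formula and $|\operatorname{expit}''|\le1/10$ give $\|g+\Sigma u\|\le\|u\|^2/20$. If $\|g\|\ge\kappa$, then $\|u+\Sigma^{-1}g\|\le2\|g\|/\kappa\le2\|g\|^2/\kappa^2$. In both cases
$$\|u+\Sigma^{-1}g\|\le\frac{\|g\|^2}{2\kappa^3},\qquad\text{so}\qquad\|\mathbb Eu\|\le\frac1{8\kappa^3m}.$$

A function $\zeta$ of $m$ independent variables with differences bounded by $c$ satisfies $0\le\log\mathbb Ee^{\zeta}-\mathbb E\zeta\le mc^2/8$ [7]. Applying this to $\zeta=u^\top\phi(x)$ yields
$$\Big|\log\frac{\bar w(x)}{r(x)}\Big|\le\frac1{8\kappa^3m}+\frac1{8\kappa^2m}\le\frac5{32\kappa^3m}=:b .$$

**Step C (radius).** Using $\kappa\le1/4$,
$$b+c+3mc^2\le\Big(\frac5{32}+\frac1{16}+\frac34\Big)\frac1{\kappa^3m}<\frac1{\kappa^3m}.$$
Theorem 1 gives containment. The plug-in thickness of CMCPS is at most the normalized test weight, which is at most $e^{2\Lambda+2}/(n+1)$. Proposition 1 completes the proof. ∎

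### C.2 Proof of Corollary 2

The constants $A$ and $K$ depend only on $\Gamma$.

**Step A (influence).** We may take $c_j(z)=\log(4\Gamma^2)$ if $\tilde X_j$ lies in the cube of $z$, and $c_j(z)=0$ otherwise. Samples in $\mathcal N$ then differ from $D$ only in the test cube. Hence $s(z)=\log(4\Gamma^2)\mathbb 1\{X_{n+1}\in Q\}$ is admissible for atoms in the cube $Q$.

**Step B (bias).** Suppose first that the odds on $Q$ equal a constant $r_0\in[1/\Gamma,\Gamma]$, and put $\pi_0=r_0/(1+r_0)$. Then $N_Q$ is binomial given $\mathcal G$. The identity $\binom{m_Q}{i}\,i/(m_Q-i+1)=\binom{m_Q}{i-1}$ gives
$$\mathbb E\Big[\frac{N_Q}{m_Q-N_Q+1}\,\Big|\,\mathcal G\Big]=r_0\,(1-\pi_0^{m_Q}).$$
For $m_Q\ge K$, clipping occurs only if $|N_Q/m_Q-\pi_0|\ge1/K$, and it changes the value by at most $m_Q+1$. Hoeffding's inequality then gives $|\bar w-r_0|\le Ke^{-m_Q/K}$. After enlarging $K$, this also holds for small $m_Q$. Both $\bar w$ and $r_0$ are at least $1/(2\Gamma)$, so $|\log(\bar w/r_0)|\le Ae^{-m_Q/A}$.

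In general, $\hat w$ is nondecreasing in each label. Its mean therefore lies between the means for the constant odds $\inf_Qr$ and $\sup_Qr$. It follows that
$$|\log(\bar w(x)/r(x))|\le\Gamma h^\beta+Ae^{-m_Q/A},\qquad x\in Q .$$
With $A\ge\log(4\Gamma^2)$, Theorem 1 gives containment.

**Step C (thickness).** For any set $J$ of atoms,
$$P_w(J)-P_{\hat w}(J)=\frac{\sum_z(w(z)-\hat w(z))(\mathbb 1_J(z)-P_w(J))}{\sum_z\hat w(z)} .$$
The estimated weights lie in $[1/(2\Gamma),2\Gamma]$, and $\rho\le\Gamma+2A$. Thus $|w-\hat w|\le K\rho$ throughout the box. Adding the plug-in thickness, we obtain
$$\sup_y\Delta(y)\le\frac K{n+1}\Big(1+\sum_{i=1}^{n+1}\rho(X_i)\Big).$$

Each $X_i$ with $i\le n$ shares the test cube with probability at most $Kh^p$. Each $m_Q$ is independent of $Z_{1:n+1}$ and binomial with success probability at least $h^p/\Gamma$. Hence $\mathbb Ee^{-m_Q/A}\le e^{-mh^p/K}$, and
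$$\mathbb E\sup_y\Delta(y)\le K\big(1/n+h^\beta+h^p+e^{-mh^p/K}\big).$$
For large $m$, let $1/h$ be the largest integer with $h^p\ge K\log m/m$. The claim follows because $\beta\le1\le p$. ∎
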